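# Large Deviations of the Empirical Entropies of a Chain of Infinite Order with Long Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large deviations of the empirical entropies of a sample of size $n$, for blocks of length $k$ proportional to $\log n$. The chain has a finite alphabet $A$ and positive continuous transition probabilities. The number $|A|^k$ of possible blocks may be much larger than $n$. We prove a large deviation principle for the whole curve of empirical block entropies. We then obtain the joint large deviations of the rescaled and the conditional empirical entropy, whenever $|A|^k/n$ tends to zero or to infinity. For short blocks these two estimators were known to have the same rate function. For long blocks we find the exact condition under which their rate functions differ. Under this condition, a sample conditioned to have conditional entropy near zero has nearly the largest possible rescaled entropy.

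## 1. Introduction

One sample of a chain of infinite order gives two standard estimates of its entropy. If one of them is badly wrong, what does the other one show?

The chains we consider are stationary processes on a finite alphabet $A$, whose transition probabilities are positive and depend continuously on the past. No rate of loss of memory is required.

Both estimates are built from the entropy $\hat H_k$ of the empirical distribution of the blocks of length $k$ in a sample of size $n$. One is the rescaled entropy $\hat H_k/k$. The other is the conditional entropy $\hat h_k=\hat H_{k+1}-\hat H_k$.

Gabrielli, Galves and Guiol (2003) showed that their small fluctuations around the entropy $h$ of the chain are different. Assume sufficiently fast exponential loss of memory, and take a suitable $k$ below $\log n/(2\log|A|)$. Then $\hat h_k-h$ is asymptotically normal, while $\hat H_k/k-h$ is not, unless the symbols are independent.

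Chazottes and Gabrielli (2005, Theorem 3.1) found that this difference disappears for large deviations. If $k\to\infty$ and $k\le(1-\varepsilon)\log n/\log|A|$, each estimator satisfies a large deviation principle, with the same rate function. They remark that their proof, by the method of types, works when $|A|^k(\log n)^2=o(n)$. To our knowledge this is the widest range in which a large deviation principle was known. It stops short of the length $\log n/h$ at which consistency breaks down (Ornstein and Weiss 1990; Shields 1996).

We determine the joint large deviations of the two estimators for every positive finite limit of $k/\log n$, except when $|A|^k$ is comparable to $n$. For $|A|^k\gg n$ a new kind of deviation appears. Part of the sample can be so disordered that its blocks almost never repeat. This part contributes the maximum to $\hat H_k/k$ and nothing to $\hat h_k$. As a result the two rate functions can differ, and the two estimators can err in opposite directions.

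In related work, Chazottes and Maldonado (2011) and Santana and Ferreira (2026) prove concentration inequalities for empirical entropies. In data compression, Gagie (2006) used de Bruijn sequences and a birthday argument to show that $\hat h_k$ stops measuring compressibility when $|A|^k$ exceeds $n$. Our results give the exponential number of words with a given value of $\hat h_k$ in that regime.

The proofs go through a stronger result, a large deviation principle for the whole curve $k\mapsto\hat H_k$ on the scale $\log n$. We encode the curve by its second differences, the predictability gains of Crutchfield and Feldman (2003), and we split these among individual words. For the upper bound we replace types by a context tree in the sense of Rissanen (1983), made of the words of low empirical entropy. The counting of such words is classical (see Shields 1996). The main new step is an inequality which ties the words responsible for the curvature of $\hat H_k$ to the local statistics of the whole sample. For the lower bound we combine independent symbols with a de Bruijn sequence.

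Section 2 contains the definitions and the statements. Section 3 proves the principle for the whole curve. Section 4 deduces the joint principle for the two estimators, and Section 5 compares their rate functions.

## 2. Definitions and main results

Let $|A|\ge2$ and $\alpha=\log|A|$. Let $\mathcal M$ be the set of shift-invariant probability measures on $A^{\mathbb Z}$, with the weak topology. For $\mu\in\mathcal M$ we write $\mu(w)$ for the probability of a word $w$, and $\mu(f)$ for the integral of a function $f$. Put $H_0(\mu)=0$ and
$$H_k(\mu)=-\sum_{w\in A^k}\mu(w)\log\mu(w),\qquad h_k(\mu)=H_{k+1}(\mu)-H_k(\mu).$$
We have $h_k(\mu)\le H_k(\mu)/k$, and both sequences decrease to the entropy $h(\mu)$. The map $\mu\mapsto h(\mu)$ is affine and upper semicontinuous.

Throughout, $X=(X_i)_{i\in\mathbb Z}$ is a stationary process with law $\nu$ and entropy $h=h(\nu)$. We assume that its transition probabilities have a version of the form
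$$\mathbf P(X_0=x_0\mid X_{-\infty}^{-1}=x_{-\infty}^{-1})=e^{-\phi(x_{-\infty}^0)},$$
with $\phi$ finite and continuous. Necessarily $\min\phi>0$. Conditions A, B and C of Gabrielli, Galves and Guiol (2003) imply this assumption.

For a nonempty word $x$, let $\pi_x\in\mathcal M$ be the law of the periodic sequence $\cdots xxx\cdots$ with a uniformly chosen origin. Uniform continuity of $\phi$ gives
$$\nu(x)=\exp\{-n\pi_x(\phi)+o(n)\},\qquad\text{uniformly in }x\in A^n. \tag{2.1}$$
The same estimate holds, uniformly, for the conditional probability of $x$ given any past.

For a sample $x\in A^n$ with $n\ge2$ we write
$$L=\log n,\qquad \hat H_k(x)=H_k(\pi_x),\qquad \hat h_k(x)=h_k(\pi_x).$$
Note that $\hat H_k\le L$, and that $\hat h_k=0$ for $k\ge n$. In probabilistic statements the sample is $X_1^n$.

We will use the following standard fact. Split a list of words of equal length into two sublists, in proportions $p$ and $1-p$. The entropies $H,H',H''$ of the empirical distributions of the list and of its two sublists satisfy
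$$0\le H-pH'-(1-p)H''\le-p\log p-(1-p)\log(1-p). \tag{2.2}$$
The same holds for the conditional entropy of the last letter given the others. In particular, for $k=O(\log n)$, discarding the blocks which wrap around the end of the sample changes $\hat H_k$ and $\hat h_k$ by $o(1)$, uniformly. Theorems 2.1 and 2.2 therefore also hold for the non-periodic definitions.

For $0\le r\le\alpha$ define
$$U(r)=\min\{\mu(\phi):\mu\in\mathcal M,\ h(\mu)\ge r\},\qquad I(r)=U(r)-r .$$
The function $U$ is nondecreasing, convex and lower semicontinuous, hence continuous. By Jensen's inequality $h(\mu)\le\mu(\phi)$, with equality for $\mu=\nu$. Thus $I\ge0$ and $I(h)=0$. Also $I(0)=U(0)>0$. Since periodic measures are dense in $\mathcal M$, the function $I$ is the rate function of Chazottes and Gabrielli (2005).

A sequence $(Z_n)$ satisfies the *large deviation principle* with rate function $K$ if $K$ is lower semicontinuous and
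$$\limsup_n\frac1n\log\mathbf P(Z_n\in C)\le-\inf_CK,\qquad \liminf_n\frac1n\log\mathbf P(Z_n\in O)\ge-\inf_OK$$
for all closed sets $C$ and all open sets $O$.

**Theorem 2.1.** *Let $k=k(n)$ be positive integers with $\log n/k\to\lambda\in(0,\infty)$, and let $Z_n=(\hat H_k/k,\ \hat h_k)$.*

- *If $|A|^k/n\to0$, then $Z_n$ satisfies the large deviation principle with rate function*
$$K(y,z)=U(y)-z\quad\text{for }0\le z\le y\le\alpha,$$
*and $K=+\infty$ elsewhere.*

- *If $|A|^k/n\to\infty$, so that $\lambda\le\alpha$, put*
$$c_\lambda=\min_{\lambda\le r\le\alpha}I(r)=I(\max\{\lambda,h\}).$$
*Then $Z_n$ satisfies the large deviation principle with rate function*
$$K_\lambda(y,z)=\min\{p\,c_\lambda+(1-p)U(r)-z\}\quad\text{for }0\le z\le y\le\lambda, \tag{2.3}$$
*and $K_\lambda=+\infty$ elsewhere. The minimum is over $p\in[0,1]$ and $r\in[0,\lambda]$ such that $p\lambda+(1-p)r=y$ and $(1-p)r\ge z$.*

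**Remark.** In (2.3), $p$ is the fraction of the sample in which the blocks do not repeat. The theorem does not cover the case where $|A|^k/n$ has a finite positive limit, which we leave open.

**Theorem 2.2.** *Assume that $\log n/k\to\lambda>0$ and $|A|^k/n\to\infty$. Then $\hat H_k/k$ and $\hat h_k$ satisfy large deviation principles, with rate functions $I^H_\lambda$ and $I^h_\lambda$ which are infinite outside $[0,\lambda]$.*

*On $[0,\lambda]$, $I_\lambda^H$ is the largest convex minorant of $I$ whose value at $\lambda$ is at most $c_\lambda$. Likewise, $I^h_\lambda$ is the largest convex minorant of $I$ whose value at $0$ is at most $c_\lambda$. There are three regimes.*

- *If $\lambda\ge h$ and $I(\lambda)\ge I(0)$, then $I^H_\lambda=I^h_\lambda=I$ on $[0,\lambda]$.*

- *If $\lambda\ge h$ and $I(\lambda)<I(0)$, then $I^H_\lambda=I$ on $[0,\lambda]$, but $I^h_\lambda(0)=I(\lambda)$. Let $r_*$ minimize $(I(r)-I(\lambda))/r$ on $(0,\lambda]$. Then $I^h_\lambda$ is affine on $[0,r_*]$ and equals $I$ on $[r_*,\lambda]$.*

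- *If $\lambda<h$, then $I^H_\lambda(\lambda)=0$, and $I^h_\lambda(z)=zI(\lambda)/\lambda$ on $[0,\lambda]$.*

*In the last two regimes the two rate functions differ. Moreover, in those regimes, for every $\delta>0$ and all sufficiently small $\varepsilon>0$,*
$$\mathbf P\big(|\hat H_k/k-\lambda|\ge\delta\ \big|\ \hat h_k<\varepsilon\big)\to0\quad\text{exponentially fast.} \tag{2.4}$$

**Remarks.** Whenever $h<\alpha$, the second regime contains all $\lambda$ slightly larger than $h$. For these $\lambda$, (2.4) says that when $\hat h_k$ is near zero, $\hat H_k/k$ *overestimates* the entropy.

The change at $|A|^k\approx n$ can be large. Take independent binary symbols with probabilities $0.4$ and $0.6$, and $k\sim\log_2n$. The rate function of $\hat h_k$ at zero equals $I(0)\approx0.51$ if $2^k/n\to0$. It equals $I(\log2)\approx0.02$ if $2^k/n\to\infty$, however slowly.

For independent uniform symbols we have $U\equiv\alpha$. Hence, under the hypotheses of Theorem 2.2, for $0\le z<\lambda$,
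$$\#\{x\in A^n:\hat h_k(x)\ge z\}=\exp\{n[\alpha-z(\alpha/\lambda-1)]+o(n)\}.$$

Both theorems rest on a result about all block lengths at once. To state it, let $\mathcal Q$ be the set of probability measures on $[0,\infty)$ with mean at most $\alpha$. It is compact in the weak topology. For $Q\in\mathcal Q$ put
$$F_Q(t)=\int\min\{1,tv\}\,Q(dv),\qquad t>0 .$$
This function is $\alpha$-Lipschitz and determines $Q$. By compactness, the weak topology on $\mathcal Q$ is the topology of pointwise convergence of $F_Q$.

We define the *entropy spectrum* of $x\in A^n$ by
$$\hat Q_x=\sum_{k\ge1}\frac{k(\hat h_{k-1}-\hat h_k)}{L}\,\delta_{L/k}+\Big(1-\frac{\hat H_n}{L}\Big)\delta_0 .$$
Summation by parts shows that $\hat Q_x$ is a probability measure with mean $\hat h_0\le\alpha$, and that
$$\frac{\hat H_k}{k}=\int\min\{v,L/k\}\,\hat Q_x(dv),\qquad \hat h_k=\int_{\{v<L/k\}}v\,\hat Q_x(dv). \tag{2.5}$$
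In particular
$$F_{\hat Q_x}(t)=\hat H_{\lfloor tL\rfloor}/L+O(1/L). \tag{2.6}$$
So the spectrum encodes the rescaled curve of block entropies. We write $\hat Q_n$ for the spectrum of $X_1^n$.

**Theorem 2.3.** *The sequence $\hat Q_n$ satisfies the large deviation principle in $\mathcal Q$, with the convex rate function*
$$J(Q)=\inf\mathbf E\big[U(R)-V\,\mathbf 1\{R\ge V\}\big]. \tag{2.7}$$
*The infimum is over all pairs of random variables $(V,R)$ such that $V$ has law $Q$, $0\le R\le\alpha$, and $\mathbf E[R]\ge\mathbf E[V]$.*

We call such pairs *admissible*, and we call the expectation in (2.7) their *cost*. For example, $J(\delta_v)=I(v)$. For independent uniform symbols, $J(Q)=\alpha-\int_{[0,\alpha]}v\,Q(dv)$.

## 3. Proof of Theorem 2.3

We begin with the upper bound. Fix $x\in A^n$ and let $Y$ be a process with law $\pi_x$. Write $\mathrm{MI}$ for mutual information. For a word $w$ of length $|w|=j\ge0$ put
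$$\Delta(w)=\pi_x(w)\,\mathrm{MI}(Y_0;Y_{j+1}\mid Y_1^j=w)\ge0,$$
with $\Delta(w)=0$ if $\pi_x(w)=0$. Then
$$\sum_{|w|=j}\Delta(w)=\hat h_j-\hat h_{j+1},\qquad\sum_w\Delta(w)=\hat h_0\le\alpha. \tag{3.1}$$
Let $N_u(w)$ be the number of occurrences of the word $u$ inside $w$.

**Lemma 3.1.** *For every nonempty word $u$,*
$$\sum_wN_u(w)\Delta(w)\le\pi_x(u)\log n .$$

**Proof.** Let $j=|u|$. We may assume that $\pi_x(u)>0$. The process $Y$ has at most $n$ possible trajectories. Using the chain rule in each argument, we get
$$\log n\ge\mathrm{MI}(Y_{-n}^0;Y_{j+1}^{j+1+n}\mid Y_1^j=u)=\sum_{s,t=0}^n\mathrm{MI}(Y_{-s};Y_{j+1+t}\mid Y_{-s+1}^0,\,Y_{j+1}^{j+t},\,Y_1^j=u).$$
After multiplication by $\pi_x(u)$, the term $(s,t)$ is the sum of $\Delta(w'uw'')$ over $|w'|=s$ and $|w''|=t$. Since $\Delta(w)=0$ for $|w|\ge n$, each nonzero $\Delta(w)$ appears exactly $N_u(w)$ times. ∎

Next we recall the counting bound for context trees. Let $\mathcal T$ be a set of words of length less than $\ell$, which contains the empty word and is closed under taking suffixes. The *context* of a past is its shortest suffix not in $\mathcal T$. For $x\in A^N$, let $G_{\mathcal T}(x)$ be the conditional entropy, under $\pi_x$, of $Y_0$ given the context of $Y_{-\infty}^{-1}$.

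**Lemma 3.2.** *We have $G_{\mathcal T}(x)=\sum_{w\notin\mathcal T}\Delta(w)$. Moreover, with $d=|A|^2|\mathcal T|$,*
$$\sum_{x\in A^N}e^{-NG_{\mathcal T}(x)}\le|A|^\ell\binom{N+d}{d}.$$

**Proof.** Build $\mathcal T$ from the empty set by adding its words in order of increasing length. Adding $w$ replaces the context $w$ by the contexts $aw$, $a\in A$. This lowers the conditional entropy by $\Delta(w)$. The initial value is $\hat h_0$, so (3.1) gives the identity.

There are at most $|A||\mathcal T|$ contexts. Classify the words $x$ by two data from their periodic extension: the $\ell$ letters preceding $x_1$, and the table of counts of the pairs (context, next letter) over one period. There are at most $|A|^\ell\binom{N+d}d$ classes.

Within a class, $e^{-NG_{\mathcal T}(x)}$ is the probability of generating $x$ from the given $\ell$ letters, with the transition probabilities defined by the table. So each class contributes at most $1$ to the sum. ∎

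Taking for $\mathcal T$ all words of length less than $k$ gives
$$\sum_{x\in A^N}e^{-Nh_k(\pi_x)}\le|A|^k\binom{N+|A|^{k+2}}{N}. \tag{3.2}$$

We now choose the tree, for large $n$. Let $m=m(n)$ be the largest integer with $|A|^{m+2}\le L^{1/3}$, so that $m\to\infty$. Call a nonempty word $w$ *poor* if
$$|w|\le L^2\qquad\text{and}\qquad|w|\,h_m(\pi_w)\le L-\sqrt L .$$
Let $\mathcal T_n$ be the set of all suffixes of poor words, including the empty word. This set does not depend on the sample.

By (3.2), the number of poor words of any given length is at most $e^{L-\sqrt L}L^{1/3}(L^2+1)^{L^{1/3}}$. Therefore
$$|\mathcal T_n|\le n\exp\{-\sqrt L+O(L^{1/3}\log L)\}=o(n).$$
Put $S(x)=\sum_{w\notin\mathcal T_n}\Delta(w)$. Since $\binom{n+d}d=e^{o(n)}$ when $d=o(n)$, Lemma 3.2 gives
$$\sum_{x\in A^n}e^{-nS(x)}\le e^{o(n)}. \tag{3.3}$$

**Lemma 3.3.** *Along any sequence of words $x$, with lengths $n\to\infty$, such that $\hat Q_x\to Q$, we have*
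$$\liminf\,[\pi_x(\phi)-S(x)]\ge J(Q).$$

**Proof.** Define a random element $(V_n,M_n,\xi_n)$ of $[0,\infty)\times\mathcal M\times\{0,1\}$ as follows. For each word $w$, with probability $(|w|+1)\Delta(w)/L$, it equals
$$\Big(\frac L{|w|+1},\ \pi_w,\ \mathbf 1\{w\notin\mathcal T_n\}\Big).$$
For the empty word we read $\pi_w$ as $\nu$. With the remaining probability it equals $(0,\nu,0)$. By (3.1), $V_n$ has law $\hat Q_x$. Also $S(x)=\mathbf E[V_n\xi_n]$.

Pass to a subsequence which realizes the lower limit, and along which $\pi_x\to\mu$ and $(V_n,M_n,\xi_n)\to(V,M,\xi)$ in law. Then $V$ has law $Q$. We will make $(V,h(M))$ an admissible pair.

*Step 1: the limit of $S$.* If $\xi_n=1$, the chosen word $w$ is nonempty and not poor. So either $V_n\le1/L$, or $h_m(M_n)\ge(1-L^{-1/2})V_n$. Since $h_m\le\alpha$, there are constants $\varepsilon_n\to0$ such that
$$V_n\xi_n\le h_m(M_n)+\varepsilon_n\le h_j(M_n)+\varepsilon_n\qquad\text{for all }j\le m(n).$$
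Each $h_j$ is continuous. Letting $n\to\infty$ and then $j\to\infty$, we get $V\xi\le h(M)$ almost surely. The variables $V_n\xi_n$ are uniformly bounded, so
$$\lim S(x)=\mathbf E[V\xi]\le\mathbf E\big[V\mathbf 1\{h(M)\ge V\}\big]. \tag{3.4}$$

*Step 2: the mean of $M$.* Let $u$ be a nonempty word. In one period of $\cdots www\cdots$, at most $|u|-1$ occurrences of $u$ wrap around. Hence $(|w|+1)\pi_w(u)\le N_u(w)+|u|$, and this also holds for the empty word $w$. Lemma 3.1 and (3.1) give
$$\mathbf E[M_n(u);V_n>0]\le\pi_x(u)+|u|\alpha/L .$$
The integrand on the left is a nonnegative lower semicontinuous function of $(V_n,M_n)$. It follows that $\mathbf E[M(u);V>0]\le\mu(u)$ for every $u$.

Thus $\mu-\mathbf E[M;V>0]$ is a nonnegative shift-invariant measure of mass $\mathbf P(V=0)$. If this mass is positive, redefine $M$ on $\{V=0\}$ to be the normalization of that measure. This does not affect (3.4), and we now have $\mathbf E[M]=\mu$.

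*Step 3: admissibility.* Put $R=h(M)$. By (2.5), for fixed $j\ge1$ and $c>0$,
$$h_j(\mu)=\lim\mathbf E[V_n;V_n<L/j]\ge\mathbf E[V;V<c].$$
Hence $h(\mu)\ge\mathbf E[V]$.

We also have $h(\mu)\le\mathbf E[R]$. To see this, partition $\mathcal M$ into finitely many Borel sets, on each of which the $(j+1)$-marginal varies by at most $\delta$. Let $M'$ be the conditional mean of $M$ given this partition. Since entropy is affine and $M'$ takes finitely many values,
$$h(\mu)=\mathbf E[h(M')]\le\mathbf E[h_j(M')].$$
Now let $\delta\to0$ and then $j\to\infty$.

So $(V,R)$ is admissible. Finally,
$$\lim\pi_x(\phi)=\mu(\phi)=\mathbf E[M(\phi)]\ge\mathbf E[U(R)].$$
Subtracting (3.4) proves the lemma. ∎

The next lemma turns such estimates into upper bounds. We will use it again in Section 4.

**Lemma 3.4.** *Let $\Xi$ map words into a compact metric space, let $\Gamma$ be a function from that space to $(-\infty,+\infty]$, and let $S$ be any function satisfying (3.3). Suppose that $\liminf[\pi_x(\phi)-S(x)]\ge\Gamma(\omega)$ whenever $|x|\to\infty$ and $\Xi(x)\to\omega$.*

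*Then, for every $\omega$ and every real $c<\Gamma(\omega)$, there is a neighbourhood $O$ of $\omega$ with*
$$\mathbf P(\Xi(X_1^n)\in O)\le e^{-nc+o(n)}.$$
*In particular, the large deviation upper bound holds with $\Gamma$.*

**Proof.** There is a neighbourhood $O$ of $\omega$ such that $\pi_x(\phi)-S(x)\ge c$ for all sufficiently long $x$ with $\Xi(x)\in O$. Otherwise a diagonal sequence would contradict the hypothesis. For these words, (2.1) gives $\nu(x)\le e^{-nc+o(n)}e^{-nS(x)}$. Sum over $x$ and use (3.3). The bound for closed sets follows by taking a finite cover. ∎

Lemmas 3.3 and 3.4 prove the upper bound in Theorem 2.3. For the lower bound, define
$$\underline J(Q)=\sup_O\ \limsup_n\Big(-\frac1n\log\mathbf P(\hat Q_n\in O)\Big),$$
where $O$ ranges over the open neighbourhoods of $Q$. This function is lower semicontinuous, and Lemma 3.4 shows that $\underline J\ge J$. It remains to prove that $\underline J$ is convex and that $\underline J\le J$.

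**Lemma 3.5.** *The function $\underline J$ is convex.*

**Proof.** Fix $p\in(0,1)$, and put $n_1=\lfloor pn\rfloor$ and $n_2=n-n_1$. Let $x\in A^{n_1}$, $x'\in A^{n_2}$ and $k=O(L)$. The list of cyclic $k$-blocks of the concatenation $xx'$ differs in at most $2k$ entries from the union of the lists of $x$ and $x'$. By (2.2) and the conditional form of (2.1), uniformly in $x$ and $x'$,
$$\hat H_k(xx')=p\hat H_k(x)+(1-p)\hat H_k(x')+O(1),\qquad\nu(xx')=\nu(x)\nu(x')e^{o(n)}. \tag{3.5}$$
Since $\log n_i=L+O(1)$, formula (2.6) gives, for each fixed $t$,
$$F_{\hat Q_{xx'}}(t)=pF_{\hat Q_x}(t)+(1-p)F_{\hat Q_{x'}}(t)+O(1/L).$$
Hence, for every neighbourhood $O$ of $pQ+(1-p)Q'$, there are neighbourhoods $O_1$ of $Q$ and $O_2$ of $Q'$ such that
$$\mathbf P(\hat Q_n\in O)\ge\mathbf P(\hat Q_{n_1}\in O_1)\,\mathbf P(\hat Q_{n_2}\in O_2)\,e^{-o(n)}.$$
Taking logarithms gives the convexity. ∎

We now construct samples whose spectrum is close to a measure with two atoms.

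**Lemma 3.6.** *Let $0\le v\le v'$ and $p\in[0,1]$, and suppose that $Q=p\delta_v+(1-p)\delta_{v'}$ belongs to $\mathcal Q$. Then*
$$\underline J(Q)\le U\big(pv+(1-p)v'\big)-pv .$$
*In particular, $\underline J(\delta_v)\le I(v)$ for $0\le v\le\alpha$.*

**Proof.** Put $s=pv$ and $s'=(1-p)v'$. Since $\underline J$ is lower semicontinuous and $U$ is continuous, we may assume that $0<p<1$, $v>0$ and $s+s'<\alpha$. Considering separately the cases $tv\le1$ and $tv>1$, we find
$$F_Q(t)=\min\big\{1,\ ts+\min\{1-p,\ ts'\}\big\}. \tag{3.6}$$
Fix $\varepsilon>0$ and a neighbourhood $O$ of $Q$. There are $\delta>0$ and a finite set $\Theta\subset(0,\infty)$ such that $O$ contains every $Q'\in\mathcal Q$ with $|F_{Q'}-F_Q|<\delta$ on $\Theta$.

*A dictionary.* There is an ergodic $\mu$ with $h(\mu)>s+s'$ and $\mu(\phi)<U(s+s')+\varepsilon$. To obtain it, take a minimizer for $U(r)$ with $r$ slightly larger than $s+s'$. Mix it with a small amount of the uniform Bernoulli measure, and take a Markov approximation of high order. Neither operation lowers the entropy.

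By the ergodic theorem, the Shannon–McMillan–Breiman theorem and (2.1), the following holds for large $b$. There are at least $e^{b(s+s')}$ words of length $b$ whose $\nu$-probability, given any past, is at least $\exp\{-b(U(s+s')+\varepsilon)\}$. Label some of them injectively by a product set $B\times B'$, where
$$|B|=\lfloor e^{bs}\rfloor,\qquad|B'|=\lfloor e^{bs'}\rfloor .$$
We call these words *codewords*. Put $\sigma=b^{-1}\log|B|$ and $\sigma'=b^{-1}\log|B'|$. Let $\tilde F$ be the function (3.6) with $\sigma,\sigma'$ in place of $s,s'$. Fix $b$ so large that $|B'|\ge2$, $\sigma>s-\varepsilon$, and $|\tilde F-F_Q|<\delta/2$ on $\Theta$.

*The sample.* Let $q=\lfloor(1-p)L/\log|B'|\rfloor$. Let $(\beta_i)$ be a periodic de Bruijn sequence of order $q$ on $B'$. This means that its period is $|B'|^q\le n^{1-p}$ and that every word of length $q$ occurs once per period. Consequently it contains $|B'|^{\min\{j,q\}}$ different words of length $j$, all equally frequent.

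Let $(\zeta_i)$ be independent and uniform on $B$. Let $x$ consist of the first $n$ letters of the concatenation of the codewords labelled $(\zeta_1,\beta_1),(\zeta_2,\beta_2),\dots$

*Its block entropies.* For $t\in\Theta$ put $k=\lfloor tL\rfloor$, $j=\lfloor k/b\rfloor$ and $W=|B|^j|B'|^{\min\{j,q\}}$. Then
$$\log\min\{n,W\}=L\tilde F(t)+O(1).$$
Here and below, constants do not depend on $n$. By (2.2), we may ignore the blocks which wrap around.

A $k$-block meets at most $j+2$ codewords. So $x$ has $O(W)$ different $k$-blocks, and $\hat H_k(x)\le L\tilde F(t)+O(1)$.

For the opposite bound, choose two starting positions independently and uniformly. Let $\kappa(x)$ be the probability that they are congruent modulo $b$ and carry the same $k$-block. Shannon entropy is at least minus the logarithm of the collision probability. Applying this to the pair (block, position modulo $b$) gives
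$$\hat H_k(x)\ge-\log\kappa(x)-\log b-o(1).$$

Two equal blocks at congruent positions agree on $j-1$ complete codewords. Since the period of $\beta$ is $o(n)$, the corresponding $\beta$-labels agree for a fraction $O(|B'|^{-\min\{j,q\}})$ of the pairs of positions. For distinct positions, the $\zeta$-labels agree with probability $|B|^{-(j-1)}$. This remains true when the blocks overlap, as one sees by revealing the labels from left to right. Therefore
$$\mathbf E[\kappa(x)]=O(1/n+1/W).$$
By Markov's inequality, with probability at least $1/2$ we have $\hat H_{\lfloor tL\rfloor}(x)=L\tilde F(t)+O(1)$ for all $t\in\Theta$. For large $n$ this implies $\hat Q_x\in O$.

*Counting.* Each value of $x$ has probability at most $|B|^{-\lfloor n/b\rfloor}$ in this construction. So it produces at least $\frac12|B|^{\lfloor n/b\rfloor}$ words with spectrum in $O$. Each of them has $\nu$-probability at least $\exp\{-(n+b)(U(s+s')+\varepsilon)\}$. Hence
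$$\limsup_n\Big(-\frac1n\log\mathbf P(\hat Q_n\in O)\Big)\le U(s+s')-s+2\varepsilon .$$
Since $\varepsilon$ and $O$ are arbitrary, the lemma follows. ∎

**Lemma 3.7.** *We have $\underline J\le J$.*

**Proof.** Let $(V,R)$ be admissible and let $Q$ be the law of $V$. We must bound $\underline J(Q)$ by the cost of $(V,R)$.

For small $\delta>0$, replace $V$ by $\min\{\delta\lfloor V/\delta\rfloor,1/\delta\}$ and $R$ by $\min\{\delta\lceil R/\delta\rceil,\alpha\}$. The new pair is admissible, and the event $\{R\ge V\}$ can only grow. So the cost increases by at most $o(1)$ as $\delta\to0$. By lower semicontinuity of $\underline J$, we may therefore assume that $(V,R)$ takes finitely many values.

Its law is then a finite mixture of laws of two kinds:

1. a point mass at $(v,r)$ with $r\ge v$;
2. a law $p\delta_{(v,r)}+(1-p)\delta_{(v',r')}$ with $r>v$, $r'<v'$ and $p(r-v)=(1-p)(v'-r')$.

Indeed, since $\mathbf E[R-V]\ge0$, as long as an atom with $r'<v'$ remains there is also one with $r>v$. Remove the largest possible multiple of the law of the second kind on these two atoms. This exhausts one of them and preserves the integral of $R-V$. Then repeat.

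Laws of both kinds are admissible, and the cost is affine in the law. By Lemma 3.5, it suffices to treat each kind separately.

For the first kind, Lemma 3.6 gives $\underline J(\delta_v)\le U(v)-v\le U(r)-v$, which is the cost.

For the second kind, the cost is $pU(r)+(1-p)U(r')-pv$, and $pv+(1-p)v'=pr+(1-p)r'$. If $v\le v'$, the required bound follows from Lemma 3.6 and the convexity of $U$.

If $v>v'$, then $r'<v'<v<r\le\alpha$. Lemmas 3.5 and 3.6 give
$$\underline J\big(p\delta_v+(1-p)\delta_{v'}\big)\le pI(v)+(1-p)I(v')\le pU(v)+(1-p)U(v')-pv .$$
The slope of $U$ on $[v,r]$ is at least its slope on $[r',v']$, and $p(r-v)=(1-p)(v'-r')$. So the right-hand side is at most the cost. ∎

Thus $J=\underline J$. Hence $J$ is convex and lower semicontinuous, and the lower bound for open sets holds. Theorem 2.3 is proved.

## 4. Proof of Theorem 2.1

Write $Z(x)=(\hat H_k(x)/k,\hat h_k(x))$. The second coordinate is not a continuous function of the spectrum, so the contraction principle does not apply directly. We use instead the following consequence of (2.5). Suppose that $\log|x|/k\to\lambda$, $\hat Q_x\to Q$ and $Z(x)\to(y,z)$. If $V$ has law $Q$, then
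$$y=\mathbf E[\min\{V,\lambda\}],\qquad\mathbf E[V;V<\lambda]\le z\le\mathbf E[V;V\le\lambda]. \tag{4.1}$$

**Lemma 4.1.** *The upper bounds in Theorem 2.1 hold.*

**Proof.** Suppose first that $|A|^k=o(n)$. By (3.2), the function $\hat h_k$ satisfies (3.3) in place of $S$. Let $Z(x)\to(y,z)$, and pass to a subsequence with $\pi_x\to\mu$. Then $0\le z\le y\le\alpha$. For each fixed $j$ we have $H_j(\mu)/j=\lim\hat H_j/j\ge y$, so $h(\mu)\ge y$. Therefore
$$\lim[\pi_x(\phi)-\hat h_k(x)]\ge U(y)-z,$$
and Lemma 3.4 applies.

Now suppose that $|A|^k/n\to\infty$. By Lemmas 3.3 and 3.4 and the compactness of $\mathcal Q$, it suffices to show that every admissible pair $(V,R)$ satisfying (4.1) has cost at least $K_\lambda(y,z)$.

Enlarging the probability space if necessary, choose an event $D_0$ with
$$\{V<\lambda\}\subset D_0\subset\{V\le\lambda\}\qquad\text{and}\qquad z=\mathbf E[V;D_0].$$
Put $D=D_0^c\cap\{R\ge V\}$ and $p=\mathbf P(D)$. Choose $r\in[0,\lambda]$ with
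$$(1-p)r=\mathbf E[\min\{V,\lambda\};D^c].$$
Then $y=p\lambda+(1-p)r$ and $z\le(1-p)r$. So $(p,r)$ is allowed in (2.3).

Let $v_1$ and $r_1$ be the conditional means of $V$ and $R$ given $D$. Let $r_2$ be the conditional mean of $R$ given $D^c$. If $p$ is $0$ or $1$, the terms of weight zero below are omitted. We have
$$r\le\lambda\le v_1\le r_1\le\alpha,\qquad pr_1+(1-p)r_2\ge pv_1+(1-p)r,$$
where the second inequality comes from $\mathbf E[R]\ge\mathbf E[V]$. We claim that
$$\mathbf E[U(R)]\ge pU(r_1)+(1-p)U(r_2)\ge pU(v_1)+(1-p)U(r).$$
The first inequality is Jensen's. The second follows from the monotonicity of $U$ if $p\in\{0,1\}$ or $r_2\ge r$. Otherwise $p(r_1-v_1)\ge(1-p)(r-r_2)>0$. The claim then follows because the slope of $U$ on $[v_1,r_1]$ is at least its slope on $[r_2,r]$, which is nonnegative.

Finally, $\mathbf E[V;R\ge V]\le z+pv_1$. The cost is therefore at least
$$pI(v_1)+(1-p)U(r)-z\ge p\,c_\lambda+(1-p)U(r)-z\ge K_\lambda(y,z).\qquad∎$$

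For the lower bounds, say that $Q\in\mathcal Q$ *represents* $(y,z)$ if $Q$ has no atom at $\lambda$ and (4.1) holds. In that case $Z(x)$ is as close to $(y,z)$ as we wish, provided that $\hat Q_x$ is close enough to $Q$ and $\log|x|/k$ is close enough to $\lambda$. By Theorem 2.3, every neighbourhood $O$ of $(y,z)$ then satisfies
$$\liminf_n\frac1n\log\mathbf P(Z_n\in O)\ge-J(Q). \tag{4.2}$$

**Lemma 4.2.** *Let $0\le z\le y<\min\{\lambda,\alpha\}$ and $\varepsilon>0$. Then $(y,z)$ is represented by some $Q$ with $J(Q)<U(y)-z+\varepsilon$.*

**Proof.** Put $\theta=(y-z)/\lambda$ and $v=z/(1-\theta)$. Since $y<\lambda$, we have $\theta<1$ and $v<\lambda$. Take $v'>\lambda$ and $Q=(1-\theta)\delta_v+\theta\delta_{v'}$. The mean of $Q$ is $y+\theta(v'-\lambda)$, which is less than $\alpha$ when $v'$ is close to $\lambda$. This measure represents $(y,z)$, and Lemma 3.6 gives
$$J(Q)\le U\big(y+\theta(v'-\lambda)\big)-z .$$
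Take $v'$ close enough to $\lambda$. ∎

If $|A|^k=o(n)$, then $\lambda\ge\alpha$. Lemma 4.2, (4.2) and the continuity of $U$ give the lower bound. This proves the first part of Theorem 2.1.

**Lemma 4.3.** *The lower bound in the second part of Theorem 2.1 holds.*

**Proof.** In (2.3) write $z=(1-p)z'$, with $0\le z'\le r$. We must show that $Z_n$ falls in any given neighbourhood of
$$(y,z)=\big(p\lambda+(1-p)r,\ (1-p)z'\big)$$
with probability at least
$$\exp\{-n[p\,c_\lambda+(1-p)(U(r)-z')]-o(n)\}.$$
Both the point and the exponent are continuous in $(p,r,z')$. So we may assume that $0<p<1$ and $r<\lambda$. Fix $\varepsilon>0$, and let $Q'$ be given by Lemma 4.2 for the point $(r,z')$.

*The case $\lambda<\alpha$.* Choose $v_1\in(\lambda,\alpha]$ with $I(v_1)<c_\lambda+\varepsilon$. Then $p\delta_{v_1}+(1-p)Q'$ represents $(y,z)$. The convexity of $J$ and (4.2) give the result.

*The case $\lambda=\alpha$.* The uniform Bernoulli measure is the only element of $\mathcal M$ with entropy $\alpha$. So the mean of $\phi$ under this measure is $U(\alpha)$, and $c_\lambda=U(\alpha)-\alpha$.

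Put $n_1=\lfloor pn\rfloor$ and $n_2=n-n_1$, and keep $k=k(n)$. Let $\mathcal E$ be the set of $x'\in A^{n_2}$ such that $Z(x')$ is within $\varepsilon$ of $(r,z')$. Since $\log n_2/k\to\lambda$ and $Q'$ represents $(r,z')$, Theorem 2.3 gives, for large $n$,
$$\nu(\mathcal E)\ge\exp\{-n_2(U(r)-z'+\varepsilon)\}.$$

Fix $x'\in\mathcal E$ and choose $x$ uniformly in $A^{n_1}$. Consider a $k$-block lying inside $x$, and the $k$-block at any other given position of the cyclic word $xx'$. Given all letters outside the first block, at most one value of that block makes the two equal, even if they overlap. So the expected number of $k$-blocks inside $x$ which are repeated in $xx'$ is at most $n^2|A|^{-k}=o(n)$.

By Markov's inequality and the ergodic theorem, for large $n$ at least half of the words $x$ have the following two properties, uniformly in $x'$:

- all but $o(n)$ of the $k$-blocks inside $x$ occur only once in $xx'$;
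- $\pi_x(\phi)\le U(\alpha)+\varepsilon$.

For such $x$ we have $\hat H_k(x)=(1-o(1))L$. By (3.5),
$$\hat H_k(xx')/k=p\lambda+(1-p)\hat H_k(x')/k+o(1).$$

To compute $\hat h_k(xx')$, consider the list of cyclic $(k+1)$-blocks of $xx'$. Delete those which cross a junction, and those inside $x$ whose first $k$ letters are repeated. This removes $o(n)$ entries. By (2.2), it changes the conditional entropy, which is bounded by $\alpha$, by $o(1)$. Each remaining block inside $x$ shares its first $k$ letters with no other block, and so contributes zero. Hence
$$\hat h_k(xx')=(1-p)\hat h_k(x')+o(1).$$

So $Z(xx')$ is within $2\varepsilon$ of $(y,z)$ for large $n$. By (2.1) and (3.5), these words $xx'$ have total probability at least
$$\tfrac12|A|^{n_1}\exp\{-n_1(U(\alpha)+\varepsilon)-o(n)\}\,\nu(\mathcal E).$$
Since $\varepsilon$ is arbitrary, this is the required bound. ∎

The function $K_\lambda$ is lower semicontinuous, because the parameters in (2.3) range over a compact set and the constraints are closed. Theorem 2.1 is proved.

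## 5. Proof of Theorem 2.2

Write $c=c_\lambda$. The coordinate projections are continuous, so the two rate functions are obtained by minimizing $K_\lambda$ over the other coordinate. For fixed $p$ and $r$, the best $z$ is $(1-p)r$. For fixed $p$ and $z$, the best $r$ is the smallest one allowed, since $U$ is nondecreasing. Therefore
$$I^H_\lambda(y)=\min\{pc+(1-p)I(r):\ p\lambda+(1-p)r=y\}, \tag{5.1}$$
$$I^h_\lambda(z)=\min\{pc+(1-p)I(r):\ (1-p)r=z\}, \tag{5.2}$$
with $p\in[0,1]$ and $r\in[0,\lambda]$. Since $I$ is convex, these are the convex minorants in the statement. In particular,
$$I^H_\lambda(0)=I(0),\qquad I^H_\lambda(\lambda)=c,\qquad I^h_\lambda(0)=\min\{c,I(0)\}. \tag{5.3}$$

If $\lambda\ge h$, then $c=I(\lambda)$, and (5.1) gives $I^H_\lambda=I$ on $[0,\lambda]$ by convexity. If in addition $c\ge I(0)$, then (5.2) gives $I^h_\lambda=I$ in the same way. This is the first regime.

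In the other two regimes $c<I(0)$, so the two rate functions differ at $0$ by (5.3). For $0<z\le\lambda$, substituting $1-p=z/r$ in (5.2) gives
$$I^h_\lambda(z)=c+z\min_{z\le r\le\lambda}\frac{I(r)-c}{r}.$$
The ratio is continuous on $(0,\lambda]$ and tends to $+\infty$ at $0$, so it has a minimizer $r_*$. Its sublevel sets are intervals, because $I$ is convex. It is therefore nondecreasing on $[r_*,\lambda]$. Thus $I^h_\lambda$ is affine on $[0,r_*]$ and equals $I$ on $[r_*,\lambda]$.

If $\lambda<h$, then $c=0$, and $I$ is nonnegative and nonincreasing on $[0,\lambda]$. We can then take $r_*=\lambda$, which gives $I^h_\lambda(z)=zI(\lambda)/\lambda$.

It remains to prove (2.4). In (2.3) we have $U(r)\ge U(0)=I(0)$ and $\lambda-y\le(1-p)\lambda$. Hence
$$K_\lambda(y,z)\ge c+\frac{|\lambda-y|}{\lambda}\,(I(0)-c)-z .$$
Theorem 2.1 now gives
$$\mathbf P\big(|\hat H_k/k-\lambda|\ge\delta,\ \hat h_k\le\varepsilon\big)\le\exp\Big\{-n\Big[c+\frac\delta\lambda(I(0)-c)-\varepsilon\Big]+o(n)\Big\}.$$
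On the other hand, $\mathbf P(\hat h_k<\varepsilon)\ge e^{-nc-o(n)}$ by (5.3). So (2.4) holds for every positive $\varepsilon<\delta(I(0)-c)/\lambda$. Theorem 2.2 is proved.
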